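# Model-Based Offline Reinforcement Learning without Bellman Completeness: Which Uncertainty Sets Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamics model often has errors that more data will not remove. Conservative offline reinforcement learning (RL) surrounds such a model with an uncertainty set and loses return as the set grows. This paper asks when a fixed set can instead make the true environment learnable from value realizability and concentrability, two assumptions that are insufficient by themselves. Rewards are known, function classes are finite, and the model's residuals are observed. The residual law may be a different member of the set at every state-action pair.

For every dominated uncertainty set, we prove that the sample complexity over countable MDPs is polynomial if and only if a one-step modulus of the set is Hölder at zero. Every convex set with more than one element, including a Wasserstein ball, requires exponentially many samples in the horizon.

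For Gaussian noise with known covariance and bounded mean error, we split one real transition into two independent, nearly unbiased Bellman backups. At any fixed error radius, measured in noise units, this gives sample complexity $(C^2H^6\iota/\eta^2)^{1+o(1)}$ in every dimension. Here $C$ is concentrability, $H$ the effective horizon, $\eta$ the accuracy and $\iota$ the logarithmic class size. Single-policy coverage suffices when the value function of each candidate policy is realizable. The exponents of $C$ and $\eta$ are optimal.

## 1 Introduction

Offline RL learns a policy from a fixed dataset. Its guarantees in large state spaces need more than a function class containing the right value function. Even when the data cover every policy, realizability alone does not give polynomial sample complexity [Foster et al., 2022; Jia et al., 2024]. Model-free theory therefore usually adds Bellman completeness, and model-based theory assumes a learnable class containing the true dynamics.

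A practitioner more often has a model that is only roughly right. MICRO [X.-Y. Liu et al., 2024] handles model error with a Wasserstein uncertainty set. It applies a robust backup to model data and a standard backup to real data. Its guarantee contains a penalty term, tabular visit counts and a maximum-likelihood error bound for a well-specified model class. If the model is misspecified, the set cannot shrink to a point, and the penalty need not vanish.

MICRO's combination of real backups with an uncertainty set suggests a second use for the set. It restricts which transition laws could have produced a real sample, so it may help to check the Bellman equation on that sample. *Which uncertainty sets of fixed size allow a near-optimal policy for the true environment to be learned from realizability and coverage alone?*

We answer this question in the residual model of Section 4, where rewards are known and the data are independent transitions and initial states. The contributions are as follows.

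- **A characterization.** For any dominated set, polynomial sample complexity over countable MDPs is equivalent to a Hölder bound on a modulus that involves no MDP (Theorem 1). Nontrivial convex sets fail this condition. A finite set satisfies it exactly when its members are linearly independent.
- **A dimension-free algorithm.** Suppose the noise is Gaussian with known covariance, and the model's mean is within Mahalanobis distance $\rho$ of the truth on the data. For fixed $\rho$, the suboptimality is $CH^3\sqrt{\iota}\,n^{-1/2+o(1)}$ (Theorem 2). The mean error can be an arbitrary measurable function and is never estimated.
- **A matching lower bound.** In the same Gaussian problem, $\Omega(C^2/\eta^2)$ samples are necessary once the horizon is at least of order $\rho^{-2}\log C$, for $\rho\le1$ (Theorem 3). Under Bellman completeness, the dependence on $C$ is linear.

## 2 Related Work

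**Model-free offline RL:** Bellman completeness gives polynomial guarantees under full coverage [Chen and Jiang, 2019] and partial coverage [Xie et al., 2021]. Known substitutes include realizable density ratios [Zhan et al., 2022; van der Laan and Kallus, 2026] and pushforward concentrability, under which the data dominate every individual next-state law [Xie and Jiang, 2021]. Our pairwise comparison of value functions comes from the latter paper. P. Liu et al. [2025] give a tournament with rate $n^{-1/2}$ under invertibility of certain moment matrices; see also van der Laan et al. [2026]. H. Liu et al. [2026] show that realizing only $Q^\star$ is insufficient under partial coverage, even with completeness. Our lower bounds use the idea of Foster et al. [2022] and Jia et al. [2024] of hiding different dynamics among states that look alike.

**Model-based offline RL:** Uehara and Sun [2022] and Wang et al. [2024] obtain partial-coverage guarantees for realizable model classes, with bounds that depend on the complexity of the dynamics. MOPO [Yu et al., 2020] and MICRO penalize model error. Zhu and Yu [2026] simulate next states from a regression model and its empirical residuals. Known Gaussian noise is a common assumption in nonlinear control, usually together with a learnable class for the mean [Kakade et al., 2020].

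**Double sampling:** The usual unbiased estimate of a squared Bellman error needs two independent next states [Baird, 1995]. Zhu and Ying [2020] approximate the second one using smoothness of the dynamics. Our construction starts from Gaussian cloning, also called data fission [Brennan et al., 2018; Leiner et al., 2025]. It removes the resulting bias by extrapolation, in the spirit of Cook and Stefanski [1994]. The duality between a modulus and a linear statistic is classical [Donoho and Liu, 1991; Polyanskiy and Wu, 2019], as is the role of linear independence in identifying mixtures [Yakowitz and Spragins, 1968].

**This work:** Our upper bounds need no completeness, density-ratio class, model class, smoothness or strengthened coverage. To our knowledge, neither the characterization nor the dimension-free Gaussian rate appears in the published literature.

## 3 Preliminaries

**MDPs:** An MDP has states $\mathcal S$, actions $\mathcal A$, a transition kernel $T$, a known reward $r\in[0,1]$, an initial law $\mu_0$ and a discount $\gamma<1$. Write $H=1/(1-\gamma)$. A policy $\pi$ has return $J(\pi)$, action-value function $Q^\pi$ and normalized discounted occupancy $d^\pi$. The optimal return and action-value function are $J^\star$ and $Q^\star$.

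**Coverage:** For a data distribution $\mu$ on $\mathcal S\times\mathcal A$, let $C(\pi)=\|d^\pi/\mu\|_\infty$. The occupancy is that of the true environment.

**Notation:** We write $P\psi=\int\psi\,dP$ and $\mathrm{TV}(P,P')=\sup_E|P(E)-P'(E)|$. A set of laws is *dominated* if all its members have densities with respect to one $\sigma$-finite measure. All functions are measurable, and $\mathbb E_m$ denotes expectation under $\mathcal N(m,I_d)$.

## 4 Problem Formulation

The learner has a *model*, which is a kernel $F(\cdot\mid s,a,y)$ that turns a residual $y\in\mathcal Y$ into a next state. It also has an *uncertainty set* $\mathcal U$ of laws on $\mathcal Y$. The environment draws $Y\sim P_{s,a}$ and then $s'\sim F(\cdot\mid s,a,Y)$.

**Assumption 1 (Valid uncertainty set).** $P_{s,a}\in\mathcal U$ for $\mu$-almost every $(s,a)$.

The data are $n\ge2$ independent tuples $(s,a,Y,s')$ with $(s,a)\sim\mu$, together with $n$ independent initial states. Both $\mu$ and $\mu_0$ are unknown.

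The main example is the model
$$s'=\widehat m(s,a)+\Sigma(s,a)^{1/2}Y$$
with invertible $\Sigma$. Here $Y$ is the standardized prediction error and can be computed from an ordinary transition. If the true noise is Gaussian with covariance $\Sigma$, and the Mahalanobis error of $\widehat m$ is at most $\rho$, then Assumption 1 holds with
$$\mathcal G_\rho=\{\mathcal N(m,I_d):\|m\|_2\le\rho\}.$$

Let $\mathcal Q$ be a finite class of functions $\mathcal S\times\mathcal A\to[0,H]$, and let $\widehat\pi$ be the learned policy.

**Assumption 2 (Realizability).** One of the following holds.

- **(P) Partial coverage.** $Q^\pi\in\mathcal Q$ for each $\pi$ in a given finite class $\Pi$ of stationary policies. For any comparator $\pi\in\Pi$, set $C=C(\pi)$ and $\mathrm{Sub}=J(\pi)-J(\widehat\pi)$.
- **(O) Optimal value only.** $Q^\star\in\mathcal Q$ and $\mathcal A$ is finite. Set $C=\sup_\pi C(\pi)$, including nonstationary policies, and $\mathrm{Sub}=J^\star-J(\widehat\pi)$.

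Put $\iota=\log(6|\Pi||\mathcal Q|^2/\delta)$, with $|\Pi|=1$ in case (O).

A *task* is a policy $\pi\in\Pi$ in case (P), for which $V_f(s)=\mathbb E_{a\sim\pi(\cdot\mid s)}f(s,a)$. Case (O) has one task, for which $V_f(s)=\max_af(s,a)$. For each task, define the scaled temporal-difference error and Bellman error
$$\psi_f(s,a,y)=\frac{f(s,a)-r(s,a)-\gamma\int V_f\,dF(\cdot\mid s,a,y)}{2H},\qquad e_f(s,a)=P_{s,a}\psi_f(s,a,\cdot).$$
Then $|\psi_f|\le1/2$, and the task's true value function $g$ has $e_g=0$.

In a large state space, no pair $(s,a)$ is seen twice. Bellman errors of opposite signs can then look like noise. The following quantity measures how much error can be hidden in this way.

**Definition 1 (Masking modulus).** For a finitely supported distribution $\nu$ on $\mathcal U$, let $\bar P_\nu=\mathbb E_{P\sim\nu}P$. Define
$$\omega(\varepsilon)=\sup\Big\{\mathbb E_{P\sim\nu_1}|P\psi|\ :\ |\psi|\le1,\ \ P\psi=0\text{ on }\operatorname{supp}\nu_0,\ \ \mathrm{TV}(\bar P_{\nu_0},\bar P_{\nu_1})\le\varepsilon\Big\},$$
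where the supremum is over $\psi,\nu_0,\nu_1$.

We call $\mathcal U$ *sufficient* if a number of samples polynomial in $H$, $C$, $1/\eta$ and $\log(|\Pi||\mathcal Q|)$ guarantees $\mathrm{Sub}\le\eta$ with probability $9/10$. This must hold for all models $F$ and all MDPs with countable $\mathcal S\times\mathcal A$ that satisfy the assumptions. The polynomial may depend on $\mathcal U$.

## 5 Methodology

Both of our algorithms discard value functions that fail a test on the real data. Neither needs to know $C$.

> **Algorithm 1.**
> 1. For each task, retain the functions that pass test (1), or test (4) in the Gaussian case.
> 2. In case (P), score $\pi$ by the smallest empirical initial-state average of $V_f$ among its retained functions. Output a policy with the highest score.
> 3. In case (O), output the greedy policy of any retained function.
>
> If a retained set is empty, output any policy.

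### 5.1 Dual Reformulation of the Modulus

**Proposition 1.** *Let $\mathcal U$ be dominated, and suppose $\omega(\varepsilon)\le A\varepsilon+b$ on $[0,1]$, where $A\ge1$ and $b\ge0$. For each $\psi:\mathcal Y\to[-1,1]$ there is $h_\psi:\mathcal Y\to[-1,1]$ such that, for all $P\in\mathcal U$,*
$$P\psi=0\ \Rightarrow\ Ph_\psi\le0,\qquad\qquad |P\psi|\le A\,Ph_\psi+b.$$

The proof is in Appendix A.1. The general test retains $f$ when
$$\frac1n\sum_{i=1}^n h_{\psi_f(s_i,a_i,\cdot)}(Y_i)\le\varepsilon_n:=\sqrt{2\iota/n}.\tag{1}$$

### 5.2 Splitting a Gaussian Bellman Backup

Let $Y\sim\mathcal N(m,I_d)$, and draw an independent $\zeta\sim\mathcal N(0,I_d)$. The vectors
$$Y^\pm=(Y\pm\zeta)/\sqrt2$$
are independent, each with law $\mathcal N(m/\sqrt2,I_d)$. They are samples from dynamics partway between the model and the environment. We move them further toward the model and then extrapolate back to the environment.

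Fix an integer $K\ge1$ and $\tau\in(0,1/2]$. For $0\le j<K$, set
$$t_j=\frac{j\tau}K,\qquad \lambda_j=\prod_{i\ne j}\frac{\sqrt2-t_i}{t_j-t_i}.$$
With $\xi\sim\mathcal N(0,I_d)$, define
$$O_t\varphi(y)=\mathbb E\,\varphi\big(ty+\sqrt{1-t^2}\,\xi\big),\qquad \mathcal R\varphi=\sum_j\lambda_jO_{t_j}\varphi.\tag{2}$$
Let $B=(8/\tau)^K$ and $\Gamma=e^{\rho^2/\tau^2}n^{3\tau^2}$.

**Proposition 2 (Two backups from one transition).** *Let $\|m\|_2\le\rho$, $|\varphi|\le1$ and $u=\mathbb E_0|\varphi|+1/n$. In every dimension:*

1. $|\mathcal R\varphi|\le B$;
2. $|\mathbb E\,\mathcal R\varphi(Y^\pm)-\mathbb E_m\varphi|\le\rho^K/\sqrt{K!}$;
3. $\mathbb E[\mathcal R\varphi(Y^\pm)^2]\le(B\Gamma u)^2$;
4. $u\le\Gamma\,(\mathbb E_m|\varphi|+2/n)$.

The proof is in Appendix A.2.

For $f,f'\in\mathcal Q$ and a data point at $(s,a)$, take $\varphi=\psi_f-\psi_{f'}$ and form
$$Z_{f,f'}=\frac{\mathcal R\varphi(Y^+)\;\mathcal R\psi_f(Y^-)}{u(s,a)},\qquad u(s,a)=\mathbb E_0|\varphi(s,a,\cdot)|+\frac1n.\tag{3}$$
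Each data point uses a fresh $\zeta$. Put $\sigma_n=B^2\Gamma\sqrt{\iota/n}$. Let $\widehat Z_{f,f'}$ be the sample mean of (3) after clipping each term to $\pm B^2\Gamma\sqrt{n/\iota}$. The Gaussian test retains $f$ when
$$\widehat Z_{f,f'}\le7\sigma_n\quad\text{for all }f'\in\mathcal Q.\tag{4}$$

The denominator in (3) is what gives the fast rate. Estimating $\mathbb E_\mu e_f^2$ to accuracy $n^{-1/2}$ controls $e_f$ only at scale $n^{-1/4}$. Test (4) controls $\mathbb E_\mu[e_f^2/u]$, and along a covered policy the average of $u$ is itself bounded in terms of the average of $|e_f|$.

### 5.3 Theoretical Analysis

In case (P), the upper bounds hold simultaneously for all comparators.

**Theorem 1 (Characterization of uncertainty sets).**

*(a) Let $\mathcal U$ be dominated, with $\omega(\varepsilon)\le A\varepsilon+b$ as in Proposition 1, and let $\mathcal S\times\mathcal A$ be countable. Under Assumptions 1 and 2, Algorithm 1 with test (1) satisfies, with probability at least $1-\delta$,*
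$$\mathrm{Sub}\le4CH^2(2A\varepsilon_n+b)+H\varepsilon_n.$$

*(b) Let $\mathcal U$ be arbitrary. Suppose that $0<\varepsilon\le1/4$ and*
$$\omega(\varepsilon)>2\kappa>0,\qquad H\ge20\kappa^{-2}\log(2/\varepsilon),\qquad n\le1/(8\varepsilon).$$
*There is a family of finite MDPs satisfying Assumption 1 and both cases of Assumption 2, with $|\mathcal A|=|\Pi|=|\mathcal Q|=2$ and $\sup_\pi C(\pi)\le16H/\kappa$. Every algorithm has $\mathrm{Sub}\ge\kappa H/128$ with probability at least $1/5$ on some member of the family.*

*(c) In either case (P) or case (O), a dominated set $\mathcal U$ is sufficient if and only if there are $A_0<\infty$ and $\alpha>0$ with*
$$\omega(\varepsilon)\le A_0\varepsilon^\alpha\quad\text{for all }\varepsilon\in[0,1].$$

The proof is in Appendix A.3.

For $\mathcal G_\rho$ with $\rho>0$, part (a) cannot give a rate better than $n^{-1/4}$. Comparing $\mathcal N(0,1)$ with the equal mixture of $\mathcal N(\pm x,1)$, using $\psi=\operatorname{sgn}$, shows that $\omega(\varepsilon)$ is at least of order $\sqrt\varepsilon$. Test (4) does better because it also uses the Bellman recursion.

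**Theorem 2 (Dimension-free Gaussian rate).** *For every $\alpha\in(0,1/2)$ there is a constant $c_\alpha$ with the following property. Let Assumptions 1 and 2 hold with $\mathcal U=\mathcal G_\rho$, in any dimension and on any state space. With $K$ and $\tau$ chosen as in (7), Algorithm 1 with test (4) satisfies, with probability at least $1-\delta$,*
$$\mathrm{Sub}\le e^{c_\alpha(1+\rho^2)}\;CH^3\,\frac{\sqrt\iota}{n^{1/2-\alpha}}.$$

The proof is in Appendix A.4. The radius affects the number of samples but creates no error floor. The horizon dependence is polynomial even though the model may be wrong by a constant amount at every step.

**Theorem 3 (Optimality in coverage and accuracy).** *Let $0<\rho\le1$, $C\ge64$, $H\ge16\rho^{-2}\log C$ and $0<\eta\le\rho/384$. Suppose that $n\le10^{-9}C^2/\eta^2$. There is a family of MDPs satisfying Assumption 1 with $\mathcal G_\rho$ in dimension two, and both cases of Assumption 2, with $|\mathcal A|=|\Pi|=|\mathcal Q|=2$ and $\sup_\pi C(\pi)\le C$. Every algorithm has $\mathrm{Sub}\ge\eta$ with probability at least $1/5$ on some member of the family.*

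The proof is in Appendix A.5. Both lower bounds allow the learner to output any policy. Their data distributions are not required to be occupancies of a behavior policy.

### 5.4 Practical Implementation

In the additive Gaussian model, each term of (2) averages a temporal-difference error over perturbed next states near the model's prediction. There are $K=O_\alpha(1+\rho^2+\log n)$ terms. The model is never updated, and no minimization over the uncertainty set is needed.

The analysis treats these Gaussian expectations as exact, since they use no additional real data. Test (4) enumerates $|\Pi||\mathcal Q|^2$ triples. It is therefore suited to selection among trained policies and critics, and we do not claim computational efficiency for exponentially large classes.

## 6 Examples

Theorem 1 answers three questions about common uncertainty sets. **Q1:** Does a small Wasserstein ball suffice? **Q2:** Does a finite list of residual laws suffice? **Q3:** Can the covariance in Theorem 2 be uncertain as well?

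Call $\mathcal U$ *exponentially hard* if, for all large $H$, some instances with constant $C$ and $|\mathcal Q|=2$ require $e^{\Omega(H)}$ samples to reach accuracy a small constant times $H$. The constants may depend on $\mathcal U$.

**Corollary 1.**

1. *Every convex set with more than one element is exponentially hard. This includes all such Wasserstein, total variation and Kullback–Leibler balls.*
2. *If $\mathcal U$ is finite and its members are linearly independent, then $\mathrm{Sub}=O_{\mathcal U}(CH^2\sqrt{\iota/n})$ is attainable on countable MDPs. Every other finite set is exponentially hard.*
3. *For every $\rho>0$, the set $\{\mathcal N(m,\sigma^2):|m|\le\rho,\ 1\le\sigma^2\le1+\rho\}$ is not sufficient.*

The proof is in Appendix A.6. Sufficiency is thus decided by the shape of the set. A Gaussian mean ball of any fixed radius is sufficient, while an arbitrarily small nontrivial convex ball is not.

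## 7 Conclusion

With observed residuals and known rewards, a dominated uncertainty set replaces Bellman completeness on countable MDPs exactly when its masking modulus is Hölder. For bounded mean errors under known Gaussian noise, splitting each transition gives a dimension-free guarantee with optimal exponents in coverage and accuracy.

The Gaussian bound grows exponentially in $\rho^2$, and its constant $c_\alpha$ is large. The optimal dependence on $\rho$ and $H$ is not determined here. All results concern the return in the environment that generated the data.

## References

- L. Baird. Residual algorithms: Reinforcement learning with function approximation. ICML, 1995.
- M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.
- J. Chen, N. Jiang. Information-theoretic considerations in batch reinforcement learning. ICML, 2019.
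- J. Cook, L. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. JASA, 1994.
- D. Donoho, R. Liu. Geometrizing rates of convergence, II. Annals of Statistics, 1991.
- K. Fan. Minimax theorems. PNAS, 1953.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022.
- Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091, 2024.
- S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, W. Sun. Information theoretic regret bounds for online nonlinear control. NeurIPS, 2020.
- J. Leiner, B. Duan, L. Wasserman, A. Ramdas. Data fission: Splitting a single data point. JASA, 2025.
- H. Liu, B. Snyder, C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.
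- P. Liu et al. Model selection for off-policy evaluation: New algorithms and experimental protocol. arXiv:2502.08021, 2025.
- X.-Y. Liu et al. MICRO: Model-based offline reinforcement learning with a conservative Bellman operator. IJCAI, 2024. arXiv:2312.03991.
- E. Nelson. The free Markoff field. Journal of Functional Analysis, 1973.
- Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation. arXiv:1902.05616, 2019.
- M. Uehara, W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. ICLR, 2022.
- L. van der Laan, N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.
- L. van der Laan, V. Syrgkanis, N. Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748, 2026.
- Z. Wang, D. Zhou, J. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.
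- T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS, 2021.
- T. Xie, N. Jiang. Batch value-function approximation with only realizability. ICML, 2021.
- S. Yakowitz, J. Spragins. On the identifiability of finite mixtures. Annals of Mathematical Statistics, 1968.
- T. Yu et al. MOPO: Model-based offline policy optimization. NeurIPS, 2020.
- W. Zhan, B. Huang, A. Huang, N. Jiang, J. Lee. Offline reinforcement learning with realizability and single-policy concentrability. COLT, 2022.
- Q. Zhu, X. Yu. Residuals-based offline reinforcement learning. arXiv:2604.01378, 2026.
- Y. Zhu, L. Ying. Borrowing from the future: An attempt to address double sampling. MSML, 2020. arXiv:1912.00304.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Let $\mathcal U_0=\{P\in\mathcal U:P\psi=0\}$. If it is empty, take $h_\psi=1$.

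Otherwise, let $h$ range over the $[0,1]$-valued elements of $L^\infty$ of a dominating measure. This set is convex and weak-* compact. For finitely supported $\nu_0$ on $\mathcal U_0$ and $\nu_1$ on $\mathcal U$, put
$$\mathcal L(h;\nu_0,\nu_1)=A(\bar P_{\nu_1}-\bar P_{\nu_0})h-\mathbb E_{\nu_1}|P\psi|+b.$$
By the bound on $\omega$,
$$\max_h\mathcal L=A\,\mathrm{TV}(\bar P_{\nu_0},\bar P_{\nu_1})-\mathbb E_{\nu_1}|P\psi|+b\ge0.$$

The minimax theorem [Fan, 1953] allows the maximum and infimum to be exchanged for a function that is affine in each of two convex sets and continuous in the first, when the first is compact. Hence a single $h$ satisfies
$$A(Ph-P_0h)\ge|P\psi|-b\qquad\text{for all }P\in\mathcal U,\ P_0\in\mathcal U_0.$$
The function $h_\psi=h-\sup_{P_0\in\mathcal U_0}P_0h$ has both properties. ∎

### A.2 Proof of Proposition 2

**Part 1.** Since $|\sqrt2-t_i|\le\sqrt2$ and $K^{K-1}/(K-1)!\le e^{K-1}$,
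$$\sum_j|\lambda_j|\le\sum_j\frac{(\sqrt2K/\tau)^{K-1}}{j!\,(K-1-j)!}=\frac{(2\sqrt2K/\tau)^{K-1}}{(K-1)!}\le B.$$

**Part 2.** Let $G(t)=\mathbb E_{tm/\sqrt2}\,\varphi$ for $t\in\mathbb R$. Then $\mathbb E\,O_{t_j}\varphi(Y^\pm)=G(t_j)$ and $G(\sqrt2)=\mathbb E_m\varphi$. If $m=0$, then $G$ is constant and $\sum_j\lambda_j=1$ gives the claim. Otherwise, differentiating the Gaussian density gives
$$G^{(K)}(t)=\Big(\frac{\|m\|}{\sqrt2}\Big)^K\,\mathbb E\Big[\varphi\Big(\frac{tm}{\sqrt2}+\xi\Big)\,\mathrm{He}_K\Big(\frac{\langle m,\xi\rangle}{\|m\|}\Big)\Big].$$
The Hermite polynomial $\mathrm{He}_K$ has second moment $K!$, so $|G^{(K)}|\le(\rho/\sqrt2)^K\sqrt{K!}$. The $\lambda_j$ are the Lagrange weights for the point $\sqrt2$. The interpolation remainder is therefore at most
$$\frac{\sup|G^{(K)}|}{K!}\prod_j|\sqrt2-t_j|\le\frac{\rho^K}{\sqrt{K!}}.$$

**Part 3.** Let $p=1+3\tau^2$. We use the elementary bound
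$$x^{1/p}\le n^{3\tau^2}x\qquad\text{for }x\ge1/n.\tag{5}$$
Gaussian hypercontractivity [Nelson, 1973] states that $\|O_t\varphi\|_q\le\|\varphi\|_p$ under $\mathcal N(0,I_d)$ whenever $1<p\le q$ and $t^2\le(p-1)/(q-1)$. Since $|\varphi|\le1$, it gives
$$\|O_{t_j}\varphi\|_4\le\|\varphi\|_p\le u^{1/p}\le n^{3\tau^2}u.$$
The density of $\mathcal N(m/\sqrt2,I_d)$ relative to $\mathcal N(0,I_d)$ has $L^2$ norm $e^{\|m\|^2/4}$. By Cauchy–Schwarz,
$$\mathbb E[O_{t_j}\varphi(Y^\pm)^2]\le e^{\rho^2/4}\|O_{t_j}\varphi\|_4^2\le(\Gamma u)^2.$$
The triangle inequality in $L^2$ and $\sum_j|\lambda_j|\le B$ finish this part.

**Part 4.** Under $\mathcal N(m,I_d)$, the relative density of $\mathcal N(0,I_d)$ has $L^{p/(p-1)}$ norm $e^{\|m\|^2/(6\tau^2)}$. Hölder's inequality and (5) give
$$\mathbb E_0|\varphi|\le e^{\rho^2/(6\tau^2)}(\mathbb E_m|\varphi|+1/n)^{1/p}\le\Gamma(\mathbb E_m|\varphi|+1/n).$$
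Add $1/n$ and use $\Gamma\ge1$. ∎

### A.3 Proof of Theorem 1

The first lemma turns a test into a policy guarantee.

**Lemma 1.** *Outside an event of probability $\delta/3$, the following holds. Suppose every task retains its true value function. In case (P), suppose every function retained for the comparator $\pi$ has $\mathbb E_{d^\pi}|e_f|\le x$. In case (O), suppose this holds for every retained function and every policy. Then $\mathrm{Sub}\le4H^2x+H\varepsilon_n$.*

*Proof.* For any policy, telescoping gives
$$\mathbb E_{\mu_0}V_f-J(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E^\pi\big[V_f(s_t)-r(s_t,a_t)-\gamma V_f(s_{t+1})\big].\tag{6}$$

In case (P), the right side equals $2H^2\mathbb E_{d^\pi}e_f$. By Hoeffding's inequality, all empirical initial-state averages are accurate to $H\varepsilon_n/2$, except with probability $2|\Pi||\mathcal Q|e^{-\iota}\le\delta/3$. The score of $\pi$ is then at least $J(\pi)-2H^2x-H\varepsilon_n/2$. The score of $\widehat\pi$ is at most $J(\widehat\pi)+H\varepsilon_n/2$, because its true value function is retained. Comparing the scores proves the claim.

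In case (O), the right side of (6) is at least $2H^2\mathbb E_{d^\pi}e_f$, with equality for the greedy policy of $f$. Apply this to an optimal policy and to the greedy policy, and subtract. ∎

The second lemma serves both lower bounds. Consider MDPs indexed by a binary hypothesis $\theta$ and by independent, identically distributed hidden labels on contexts $z\in[N]$. A label is *active* with probability at least $p$, and $\mathcal Z$ is the set of active contexts. Assume the following.

- The context is part of the state and never changes. The initial context is uniform on $\mathcal Z$.
- A state-action pair has the form $(z,o)$, and $\mu=\mathrm{Unif}[N]\otimes\bar\mu$ for a fixed law $\bar\mu$.
- The residual law depends only on $\theta$, $o$ and the label of $z$. The model $F$ and the reward are the same in all instances.
- Only the first action matters. Taking the action other than $\theta$ loses at least $\Delta_0$ in return.

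Let $M_\theta$ be the law of $(o,Y)$ when $o\sim\bar\mu$ and the label is drawn afresh.

**Lemma 2.** *Suppose $\mathrm{TV}(M_\theta^{\otimes n},M_{\theta'}^{\otimes n})\le3/8$ for the two hypotheses. For $N$ large enough, every algorithm has suboptimality at least $\Delta_0/8$, with probability at least $1/5$, on some instance with $|\mathcal Z|\ge pN/2$.*

*Proof.* Draw $\theta$ uniformly and draw the labels. Run the output policy at one additional initial state, and treat its first action as a guess of $\theta$.

As $N\to\infty$, with probability $1-o(1)$ we have $|\mathcal Z|\ge pN/2$ and the $n$ contexts in the transition data are distinct. The $n+1$ initial contexts can then be coupled to uniform draws from $\mathcal Z$ with those $n$ contexts removed. The coupling fails with probability at most $n(n+1)/|\mathcal Z|$. The coupled draws are independent of $\theta$ and of the labels of the $n$ contexts, and those labels are independent of each other. Next states add no information because $F$ is known.

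The observations under the two hypotheses are therefore within $3/8+o(1)$ in total variation. This remains true after conditioning on $|\mathcal Z|\ge pN/2$. For large $N$ the distance is at most $2/5$, so the guess is wrong with probability at least $3/10$.

Let $X\in[0,1]$ be the probability that the output policy takes the wrong first action. On some instance $\mathbb EX\ge3/10$, and hence $\Pr(X\ge1/8)\ge1/5$. ∎

**Proof of part (a).** By Hoeffding's inequality, every average in (1) is within $\varepsilon_n$ of its mean, except with probability $\delta/3$. By Proposition 1, the mean is nonpositive for a true value function, so that function is retained. Any retained function has mean at most $2\varepsilon_n$, and so $\mathbb E_\mu|e_f|\le2A\varepsilon_n+b$. Apply Lemma 1 with $x=C(2A\varepsilon_n+b)$.

**Proof of part (b).** Choose $\psi,\nu_0,\nu_1$ as in Definition 1 with $\mathbb E_{\nu_1}|P\psi|>2\kappa$. The set
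$$\mathcal B=\{P\in\operatorname{supp}\nu_1:|P\psi|\ge\kappa\}$$
has $\nu_1(\mathcal B)\ge\kappa$. Fix $P^\circ\in\operatorname{supp}\nu_0$ and $P^+\in\mathcal B$. Changing the sign of $\psi$ if necessary, assume $P^+\psi\ge\kappa$. Put $L=\lceil8\kappa^{-2}\log(2/\varepsilon)\rceil$, so that $H\ge2L+2$.

*The model.* At the start state, the agent chooses $v\in\{0,1\}$, which is stored. Later actions have no effect. There follow two phases $j=0,1$ of $L$ steps each, and then one payoff step. The state records $z$, $v$, the time and two counters $x_0,x_1$, both initially zero.

At each of these steps, $F$ draws a sign $\sigma\in\{\pm1\}$ with mean $\psi(Y)$. In phase $j$, it adds $\sigma$ to $x_j$. At the payoff step, it moves to an absorbing state $(z,\sigma)$ with reward $(1+\sigma)/2$ per step. All other rewards are zero.

*The environments.* The label of $z$ is an independent pair $P^1_z\sim\nu_1$, $P^0_z\sim\nu_0$. It is active if $P_z^1\in\mathcal B$. The start step uses $P^\circ$. Under hypothesis $\theta\in\{0,1\}$, phase $\theta$ uses $P_z^1$ and the other phase uses $P_z^0$.

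Call a final counter *large* if its absolute value is at least $\kappa L/2$. Define
$$w_\theta=\begin{cases}1-\theta,&x_{1-\theta}\text{ is large},\\ \theta,&\text{otherwise}.\end{cases}$$
The payoff step uses $P^+$ if $v=w_\theta$, and $P^\circ$ otherwise. Note that $w_0=w_1$ whenever exactly one counter is large.

*Realizability.* Under $\theta$, the payoff depends only on $v$ and $x_{1-\theta}$. That counter is a fair walk in every context, since $P_z^0\psi=0$. The action-value function therefore depends on neither the labels nor the policy. Let $\mathcal Q$ consist of its two versions, and let $\Pi$ consist of the two constant policies.

*The gap.* By Hoeffding's inequality, a fair walk is large with probability at most $2e^{-\kappa^2L/8}\le\varepsilon$. A walk driven by $P\in\mathcal B$ fails to be large with probability at most $\varepsilon$. Since $\gamma^H\ge1/4$, the wrong first action loses at least
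$$\gamma^{2L+2}\,\frac{H\kappa}2\,(1-2\varepsilon)\ge\frac{\kappa H}{16}=:\Delta_0.$$

*Coverage.* Let $d_{\theta,P}$ be the occupancy of $o$ under uniformly random actions in a context with $P_z^1=P$. Define
$$\bar\mu(o)=\frac1W\max_{\theta\in\{0,1\},\,P\in\mathcal B}d_{\theta,P}(o),$$
where $W\ge1$ is the normalizing constant.

Fix $\theta$ and a time before absorption. The law of $o$ is the product of the law of $x_\theta$, which takes at most $L+1$ values, and a law that does not depend on $P$. After absorption, the law of $o$ does not depend on $P$ at all. Hence $W\le2\min\{|\mathcal B|,L+1\}$.

Relative to uniform actions, any policy increases the occupancy by at most a factor of 2 for the stored action and 2 for the current action. When $|\mathcal Z|\ge\kappa N/2$, it follows that
$$\sup_\pi C(\pi)\le\frac{8W}\kappa\le\frac{16\min\{|\mathcal B|,H\}}\kappa.$$

*Indistinguishability.* During either phase, the label-averaged residual law is $\bar P_{\nu_1}$ under one hypothesis and $\bar P_{\nu_0}$ under the other. These laws are within $\varepsilon$.

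At the payoff step, the hypotheses differ only if both counters are large or neither is. For fixed $\theta$, this requires that $x_\theta$ is not large or that $x_{1-\theta}$ is large. By the product form above, each of these events has mass at most $(L+1)\varepsilon/H$ under $\max_Pd_{\theta,P}$. Summing over both events and both values of $\theta$, the disagreement has $\bar\mu$-mass at most $4(L+1)\varepsilon/H\le2\varepsilon$.

Thus $\mathrm{TV}(M_0^{\otimes n},M_1^{\otimes n})\le3n\varepsilon\le3/8$, and Lemma 2 with $p=\kappa$ proves part (b).

**Proof of part (c).** Suppose $\omega(\varepsilon)\le A_0\varepsilon^\alpha$. We may assume $A_0\ge1$, $\alpha\le1$ and $\varepsilon_n\le1$. Then
$$\omega(\varepsilon)\le A_0\varepsilon_n^{\alpha-1}\varepsilon+A_0\varepsilon_n^\alpha.$$
Part (a) gives $\mathrm{Sub}\le13A_0CH^2\varepsilon_n^\alpha$, so $\mathcal U$ is sufficient.

Conversely, suppose $\mathcal U$ is sufficient. Fix $\varepsilon\in(0,1/4]$ with $\omega(\varepsilon)>0$, and set
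$$\kappa=\omega(\varepsilon)/3,\quad H=20\kappa^{-2}\log(2/\varepsilon),\quad C=16H/\kappa,\quad\eta=\kappa/200.$$
By part (b), the polynomial sample size at these parameters must exceed $1/(8\varepsilon)$. Hence there are constants $A_1$ and $k\ge1$, independent of $\varepsilon$, with
$$\frac1\varepsilon\le A_1\Big(\frac{\log(2/\varepsilon)}\kappa\Big)^k.$$
This gives $\omega(\varepsilon)=O(\varepsilon^{1/(2k)})$. The bound extends to $\varepsilon=0$ by monotonicity, and to $\varepsilon>1/4$ because $\omega\le1$. ∎

### A.4 Proof of Theorem 2

Assume $C<\infty$, since otherwise there is nothing to prove. Choose
$$\tau=\sqrt{\alpha/18},\qquad M=(8/\tau)^{24/\alpha},\qquad K=\Big\lceil eM\rho^2+\frac{4\log n}{\log M}\Big\rceil.\tag{7}$$
Then $\rho^K/\sqrt{K!}\le(e\rho^2/K)^{K/2}\le M^{-K/2}\le n^{-2}$.

**Step 1: the test.** Given $(s,a)$, the two factors in the numerator of (3) are independent. Parts 1–3 of Proposition 2 and $u\ge1/n$ give
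$$\Big|\mathbb E[Z_{f,f'}\mid s,a]-\frac{(e_f-e_{f'})e_f}u\Big|\le\frac3n,\qquad\mathbb EZ_{f,f'}^2\le(B^2\Gamma)^2.$$

Clipping changes the mean by at most the second moment divided by the clipping level, which is at most $\sigma_n$. By Bernstein's inequality, the clipped average is within $3\sigma_n$ of its mean, except with probability $2e^{-\iota}$. Also $3/n\le3\sigma_n$. A union bound shows that, except with probability $\delta/3$,
$$\Big|\widehat Z_{f,f'}-\mathbb E_\mu\frac{(e_f-e_{f'})e_f}u\Big|\le7\sigma_n$$
for all tasks and pairs.

On this event, the true function $g$ passes (4), since $e_g=0$. For any retained $f$, the comparison with $f'=g$ gives
$$\mathbb E_\mu[e_f^2/u]\le14\sigma_n.\tag{8}$$
From now on, $u$ and $\varphi$ refer to the pair $(f,g)$.

**Step 2: the Bellman error controls the denominator.** Let $\mathcal P$ contain only the comparator in case (P), and all policies in case (O). Put
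$$\mathcal E=\sup_{\pi\in\mathcal P}\mathbb E_{d^\pi}|e_f|,\qquad\Delta=\frac{f-g}{2H},\qquad D=\frac{V_f-V_g}{2H}.$$
Let $\widetilde\pi$ be the comparator in case (P), and a policy greedy for $|\Delta|$ in case (O). Define $W(s)=\mathbb E_{a\sim\widetilde\pi(\cdot\mid s)}|\Delta(s,a)|$. In both cases, $|D|\le W\le1/2$.

Since $\Delta=e_f+\gamma TD$, iteration gives
$$W(s)\le\mathbb E^{\widetilde\pi}\Big[\sum_{k\ge0}\gamma^k|e_f(s_k,a_k)|\ \Big|\ s_0=s\Big].$$
For $\pi\in\mathcal P$, the policy that follows $\pi$ for $t$ steps and $\widetilde\pi$ afterwards also lies in $\mathcal P$. Therefore
$$(1-\gamma)\gamma^t\,\mathbb E^\pi W(s_t)\le\mathcal E\qquad\text{for every }t.$$
Use this for $t<\ell:=\lceil H\log n\rceil$, and use $W\le1/2$ and $\gamma^\ell\le1/n$ for the remaining terms. The result is
$$\mathbb E_{d^\pi}W\le\ell\mathcal E+\frac1{2n}.$$

Now $P_{s,a}|\varphi|\le|\Delta|+\gamma TW$, and each term on the right has $d^\pi$-mean at most $\mathbb E_{d^\pi}W$. Part 4 of Proposition 2 applies $d^\pi$-almost everywhere, because $d^\pi\ll\mu$. Thus
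$$\mathbb E_{d^\pi}u\le\Gamma(2\ell\mathcal E+3/n).\tag{9}$$

**Step 3: solving for the error.** By Cauchy–Schwarz,
$$(\mathbb E_{d^\pi}|e_f|)^2\le\mathbb E_{d^\pi}[e_f^2/u]\;\mathbb E_{d^\pi}u.$$
Combining (8), (9) and coverage, and taking the supremum over $\mathcal P$, gives
$$\mathcal E^2\le14C\sigma_n\Gamma(2\ell\mathcal E+3/n).$$
If $\mathcal E\ge1/n$, this yields $\mathcal E\le70C\ell\Gamma\sigma_n$. The same bound is immediate if $\mathcal E<1/n$. By Lemma 1,
$$\mathrm{Sub}\le280\,CH^2\ell\,(B\Gamma)^2\sqrt{\iota/n}+H\varepsilon_n.$$

Finally, the choices in (7) give
$$\Gamma^2=e^{2\rho^2/\tau^2}n^{\alpha/3},\qquad B^2\le(8/\tau)^{2(eM\rho^2+1)}n^{\alpha/3},\qquad\ell\le H(1+3/\alpha)\,n^{\alpha/3}.$$
Substituting these proves the theorem. ∎

### A.5 Proof of Theorem 3

Put $p=16/C$, $\eta_0=64\eta$ and $L=\lceil16\rho^{-2}\log(1/p)\rceil$. Then $p\le1/4$, $\eta_0\le\rho/6$ and $L+1\le H$. The hypothesis is $\theta\in\{\pm1\}$, and each context is active with probability $p$.

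*The model.* The start state has reward zero and residual law $\mathcal N(0,I_2)$. Its action $v\in\{\pm1\}$ leads to $(z,v,0,0,\operatorname{sgn}Y_2)$. Afterwards, actions have no effect. The state $(z,v,t,x,w)$ has reward $(1+vw)/2$ and moves to
$$(z,v,t+1,\ x+Y_1,\ \operatorname{sgn}Y_2).$$

*The environments.* Let $\xi\sim\mathcal N(0,1)$. Define $D_t=0$ for $t>L$, and
$$D_L(x)=\eta_0\mathbf 1\{x>0\},\qquad D_t(x)=\gamma\,\mathbb ED_{t+1}(x+\rho/2+\xi)\quad(t<L).$$
With $\Phi$ the standard normal distribution function, define $b_t(x)$ by
$$2\Phi(b_t(x))-1=D_t(x)/\gamma-\mathbb ED_{t+1}(x-\rho/2+\xi).$$
The right side has absolute value at most $2\eta_0$. Since $2\Phi(b)-1\ge2b/3$ on $[0,1]$, we have $|b_t|\le3\eta_0\le\rho/2$.

If $z$ is active or $t\ge L$, the residual has mean $(-\rho/2,\ \theta b_t(x))$. Otherwise it has mean $(\rho/2,0)$. Its covariance is always $I_2$, so all these laws lie in $\mathcal G_\rho$.

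*Realizability and the gap.* In every context and at every time,
$$\theta D_t(x)=\gamma\,\mathbb E\big[\operatorname{sgn}Y_2+\theta D_{t+1}(x+Y_1)\big].$$
Hence the bounded function
$$Q_\theta=\frac H2+\frac v2\big(w+\theta D_t(x)\big)$$
solves the Bellman equation for every policy and every choice of labels. At the start state, action $v$ has value $\gamma(H+v\theta D_0(0))/2$. Take $\mathcal Q=\{Q_1,Q_{-1}\}$, extended by these start values, and let $\Pi$ be the two constant policies. The wrong first action loses
$$\gamma D_0(0)\ge\gamma^{L+1}\eta_0/2\ge\eta_0/8=8\eta.$$

*Coverage.* Let $\bar\mu$ be the discounted occupancy of the chain with uniform actions and residual mean $(-\rho/2,0)$ after the start step. Under it, $x\sim\mathcal N(-t\rho/2,t)$ and $w$ is an independent fair sign. In an active context, $x$ has exactly this marginal law.

The variables $w$, $v$ and the current action each contribute a density ratio of at most 2. The context contributes at most $2/p$ when $|\mathcal Z|\ge pN/2$. Thus $\sup_\pi C(\pi)\le16/p=C$.

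*Indistinguishability.* For $t<L$, write $b=b_t(x)$. The label-averaged residual laws are
$$(1-p)\,\mathcal N\big((\rho/2,0),I_2\big)+p\,\mathcal N\big((-\rho/2,\pm b),I_2\big).$$
Bound their Kullback–Leibler divergence by the $\chi^2$ divergence, keeping only the first component in the denominator. The Gaussian integral evaluates to
$$\frac{p^2}{1-p}\,4e^{\rho^2}\sinh(b^2)\le15p^2b^2\le135p^2\eta_0^2.$$

At $t=L$, the divergence is $2b^2\le18\eta_0^2$, and it vanishes unless $x>0$. That event has probability at most $e^{-L\rho^2/8}\le p^2$. At all other states the two laws agree.

It follows that $\mathrm{KL}(M_1\|M_{-1})\le153p^2\eta_0^2$. For $n\le10^{-9}C^2/\eta^2$, the divergence between the $n$-fold products is less than $1/4$. Pinsker's inequality bounds their total variation by $3/8$, and Lemma 2 with $\Delta_0=8\eta$ completes the proof. ∎

### A.6 Proof of Corollary 1

First suppose $\omega(0)>0$. Fix $\kappa>0$ and a triple $\psi,\nu_0,\nu_1$ witnessing $\omega(0)>2\kappa$. Use this triple in the proof of Theorem 1(b), with $\varepsilon=2e^{-\kappa^2H/20}$. The coverage is at most $16|\mathcal B|/\kappa$, which does not depend on $H$, and $e^{\kappa^2H/20}/16$ samples do not suffice. So $\omega(0)>0$ implies exponential hardness.

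**Part 1.** Take $P,P'\in\mathcal U$ and an event $E$ with $P(E)\ne P'(E)$. Let $\nu_1$ be uniform on $\{P,P'\}$, and let $\nu_0$ be the point mass at their midpoint. The function $\psi=\mathbf 1_E-(P(E)+P'(E))/2$ shows that $\omega(0)>0$.

**Part 2.** If the laws $P_i$ are linearly independent, there are bounded functions $h_i$ with $P_jh_i=\mathbf 1\{i=j\}$. Hence
$$\|\nu_1-\nu_0\|_1\le A\,\mathrm{TV}(\bar P_{\nu_0},\bar P_{\nu_1})$$
for some $A\ge1$. Since $|P\psi|\le1$ vanishes on the support of $\nu_0$, this gives $\omega(\varepsilon)\le A\varepsilon$. Apply Theorem 1(a).

Otherwise, take a minimal linearly dependent subset. It has at least three elements, and its linear relation has nonzero coefficients that sum to zero. Splitting the coefficients by sign and normalizing gives $\nu_0,\nu_1$ with disjoint supports and equal averages. Name them so that $\nu_1$ has at least two support points, and pick one of these points, $P$.

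By minimality, $\{P\}\cup\operatorname{supp}\nu_0$ is linearly independent. Some $\psi$ with $|\psi|\le1$ therefore has mean zero under every law in $\operatorname{supp}\nu_0$ and nonzero mean under $P$. So $\omega(0)>0$.

**Part 3.** For small $v>0$, let $\nu_0$ be the point mass at $\mathcal N(0,1+v)$, and let $\psi=\operatorname{sgn}$. Let $\nu_1$ be the law of $\mathcal N(m,1)$, where $m\sim\mathcal N(0,v)$ is clipped to $[-\rho,\rho]$ and rounded to a finite grid.

Without clipping and rounding, the two averages would be equal. For a fine enough grid, their distance is at most $3e^{-\rho^2/(2v)}$, while $\mathbb E_{\nu_1}|P\psi|\ge c\sqrt v$ for an absolute constant $c>0$. Thus $\omega(\varepsilon)$ is at least of order $\rho/\sqrt{\log(1/\varepsilon)}$ as $\varepsilon\to0$. It is not Hölder, and Theorem 1(c) applies. ∎
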